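# The Sample Complexity of Pareto-Front Exploration in Multi-Objective Reinforcement Learning: The Price of Objective-Specific Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-objective reinforcement learning (MORL), each objective may have its own discount factor while the agent deploys a single stationary policy. Existing guarantees for this model concern one Pareto-stationary point at a time. We determine how many samples are needed to explore the whole front. Consider $S$ states, $A$ actions, a fixed number $M\ge3$ of objectives and a generative model. Let $H\gtrsim\log S$ be the longest effective horizon, and let $\Delta$ be the difference between the longest and the shortest. For every discount vector and polynomially small normalized error $\epsilon$, the minimax sample complexity is
$$\tilde\Theta\big(SAH\epsilon^{-2}\,(1+S\min\{1,\Delta\}^2)\big).$$
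Thus horizons that differ by a single step make the cost quadratic in the number of states. The lower bound already holds for one known weighted-Chebyshev (WC) problem. In contrast, all linear scalarizations together cost $\tilde\Theta(SAH\epsilon^{-2}(1+S\Delta^2/H^2))$, which can be smaller by a factor of $S$.

## I. Introduction

The objectives of a decision-making system often live on different time scales. A video platform cares about clicks within a session and about retention over months. A vehicle trades the duration of a trip against the life of its battery. MORL can model this by giving objective $i$ its own discount factor $\gamma_i$, and hence its own effective horizon $H_i=1/(1-\gamma_i)$. The deployed policy is typically stationary: it sees the state, but no clock.

Zhou et al. [1] and Hairi et al. [2] study this model. The goal set in [2] is to explore the Pareto-stationarity front (PSF), which contains the Pareto front (PF). Their MOCHA algorithm varies the weights of a WC scalarization, because exact WC minimizers trace out even a non-convex front. Its guarantee, however, is that each run ends near some Pareto-stationary point. This leaves the motivating question open: *how many samples does it take to cover the front?*

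We answer this question for tabular problems. The answer is governed by the absolute horizon spread $\Delta=\max_iH_i-\min_iH_i$. At high accuracy and with at least three objectives, there are three regimes, up to logarithms:

1. If $\Delta\le S^{-1/2}$, the whole front costs as much as one single-objective problem.
2. If $S^{-1/2}\le\Delta\le1$, the cost is multiplied by $S\Delta^2$.
3. If $\Delta\ge1$, a single WC problem costs as much as evaluating all policies simultaneously, however long the horizons are.

The upper bound is attained by a method that we call **L**ist-**A**nd-**T**une with **T**wo **E**stimates (LATTE). We also show that linear scalarization is governed by the relative spread $\Delta/H$. Hence the ability of WC scalarization to reach non-convex parts of the front has a statistical price.

**Main Challenges:** With unequal discount factors, the set of values of stationary policies is non-convex, and optimal stationary policies obey no Bellman optimality equation. A union bound over policies loses a factor of $S$. We avoid this loss by showing that the *set* of attainable values is much more stable under model error than the value of each policy. For the lower bound, changing a horizon by one step changes normalized values by at most $1/H$, so direct constructions lose a factor of $H^2$. We build a two-state cell in which this small change acts as an almost hard constraint. Solving the WC problem then requires estimating the distance of many transition distributions from uniform.

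## II. Related Work

With one objective, the minimax sample complexity under a generative model is $\tilde\Theta(SAH/\epsilon^2)$ in our normalization [3], [4]. For a common discount factor, constrained problems are treated in [5], and Wang [6] obtains near-minimax rates for all linear preferences, with logarithmic dependence on $M$. Episodic MORL is studied with linear preferences in [7] and with WC preferences in [8]. In episodic models the policy may depend on time, which removes the non-convexity that we face. Quadratic dependence on $S$ is known when the learner must serve all reward functions [6], [9] or evaluate all policies [10]. Our lower bounds use at most three known rewards and ask for one policy.

Planning with several discount factors goes back at least to Feinberg and Shwartz [11]. Optimizing over stationary policies is NP-hard [12], [13]. On the learning side, [1] and [2] prove convergence to Pareto stationarity. We know of no earlier minimax result for this model.

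Several of our tools are borrowed. The variance argument follows [3], and a related one-sided form appears in [6]. The leave-one-out argument adapts [4]. Selector trees and rarely exiting states appear in [9] and [6], respectively. The hardness proof in [13] uses one stationary decision reached at two different times, as does our simpler lower bound. Moment matching for $\ell_1$ functionals comes from [14], [15], and the $S/\log S$ barrier for distance to uniformity from [16], [17].

## III. MORL Problem Formulation

**1) Multi-Objective Markov Decision Process:** There are $S$ states and $A\ge2$ actions. The rewards $\mathbf r(s,a)\in[0,1]^M$, the initial distribution $\mu$ and the discount factors $\gamma_i\in(0,1)$ are known. The kernel $P$ is unknown. A query $(s,a)$ returns an independent sample of $P(\cdot|s,a)$, and queries may be adaptive. Let $\Pi$ be the set of stationary randomized policies. The normalized objectives are
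$$J^i(\pi)=(1-\gamma_i)\,\mathbb E\sum_{t\ge0}\gamma_i^t\,r^i(s_t,a_t),\qquad \mathbf J=(J^1,\dots,J^M).$$
We write $\mathbf J_Q$ when the kernel is $Q$, and set
$$\gamma=\max_i\gamma_i,\qquad H=\frac1{1-\gamma},\qquad \Delta=H-\min_iH_i,\qquad \kappa=\frac\Delta H .$$
We assume $H\ge2$. The letters $c,C$ denote positive universal constants. A tilde hides powers of $\log(MSAH/(\epsilon\delta))$, where $\delta$ is the failure probability.

**2) Solution Concepts and Learning Tasks:** A policy is *Pareto-optimal* if no policy in $\Pi$ is at least as good in every objective and better in one. It is *Pareto-stationary* if no feasible direction in $\Pi$ has a positive derivative in every objective. The PF and the PSF are the images of these two classes under $\mathbf J$.

**Definition 1 (Learning Tasks).** All output policies must belong to $\Pi$.

- **(E) Front exploration.** Output a finite list $(\pi_k,\mathbf y_k)$ with $\|\mathbf J(\pi_k)-\mathbf y_k\|_\infty\le\epsilon$, such that every point of the PSF is within $\ell_\infty$ distance $\epsilon$ of some $\mathbf y_k$.
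- **(W) One WC problem.** Given weights $\mathbf p\in[0,1]^M$ and an upper reference point $\mathbf J_{\rm ub}$ in advance, output an $\epsilon$-minimizer over $\Pi$ of $\max_ip_i(J^i_{\rm ub}-J^i(\pi))$.
- **(L) All linear scalarizations.** Output, for all probability vectors $\mathbf w$ simultaneously, an $\epsilon$-maximizer over $\Pi$ of $\mathbf w^\top\mathbf J$.

Let $N_E,N_W,N_L$ be the smallest query budgets that solve these tasks with probability $3/4$ on all instances with the given $S$, $A$ and discount vector.

The WC function is 1-Lipschitz in $\mathbf J$ and attains its minimum on the PF. Choosing the best $\mathbf y_k$ therefore gives $N_W(\epsilon)\le N_E(\epsilon/2)$.

## IV. LATTE: Algorithm Design and Theoretical Results

### A. Preliminaries for the LATTE Algorithm

Throughout, $\eta=c\epsilon/\log^3(2/\epsilon)$ for a small constant $c$, and $\ell=\lceil\log_2(1/\eta)\rceil$.

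**1) Killed Trajectories:** Let $\tau$ be an independent time with $\Pr(\tau\ge t)=\gamma^t$. For a kernel $Q$ and a possibly history-dependent policy $\psi$, let $\mathbb P_Q^\psi$ be the law of $(s_0,a_0,\dots,s_\tau,a_\tau)$. The occupancy measure $\nu_Q^\psi$ is the law of $(s_\tau,a_\tau)$.

Occupancy measures form a polytope. Each of them, $\nu$, is realized by the stationary policy $\pi_\nu(a|s)=\nu(s,a)/\nu(s)$, defined arbitrarily where $\nu(s)=0$ [18]. For $\pi,\sigma\in\Pi$, put
$$\mathrm{dev}_Q(\pi,\sigma)=\sum_s\nu_Q^\pi(s)\,\mathrm{TV}\big(\pi(\cdot|s),\sigma(\cdot|s)\big).$$
Coupling the two policies until their first disagreement gives
$$\mathrm{TV}(\mathbb P_Q^\pi,\mathbb P_Q^\sigma)\le H\,\mathrm{dev}_Q(\pi,\sigma).\tag{1}$$

**2) The Discount Correction:** Write $\mathbf J_Q=\mathbf L_Q+\mathbf D_Q$, where $\mathbf L_Q(\psi)=\langle\nu_Q^\psi,\mathbf r\rangle$ is the value when every objective is discounted by $\gamma$.

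**Lemma 1.** *If $\kappa\le1/2$, then for all kernels $Q,Q'$ and policies $\pi,\pi'$,*
$$\|\mathbf D_Q(\pi)-\mathbf D_{Q'}(\pi')\|_\infty\le8\kappa\ell\;\mathrm{TV}(\mathbb P_Q^\pi,\mathbb P_{Q'}^{\pi'})+4\eta .$$

*Proof.* We have $D^i=\mathbb E[b_i(\tau)r^i(s_\tau,a_\tau)]$, where $b_i(t)=(H/H_i)(\gamma_i/\gamma)^t-1$. Since $1\le H/H_i\le1+2\kappa$ and $0\le1-\gamma_i/\gamma\le4\kappa/H$, it follows that $|b_i(t)|\le4\kappa\max\{1,t/H\}$. Clipping the integrand to $[-4\kappa\ell,4\kappa\ell]$ changes each expectation by at most $4\kappa\,\mathbb E(\tau/H-\ell)_+\le4\kappa e^{-\ell}\le2\eta$. The clipped expectations differ by at most $8\kappa\ell\,\mathrm{TV}$. ∎

### B. The LATTE Algorithm Framework

LATTE forms two independent empirical kernels $P_1,P_2$, each from $n$ samples per state-action pair.

**Step 1) Listing Target Values:** Partition $[0,1]^M$ into at most $(2/\eta)^M$ cubes of side at most $\eta$. For each cube that meets $\mathbf J_{P_1}(\Pi)$, choose a policy $\sigma$ whose empirical value $\mathbf y_\sigma=\mathbf J_{P_1}(\sigma)$ lies in it. Let $\Sigma$ be the set of chosen policies. If $\Delta>1$ or $M\ge S$, output the pairs $(\sigma,\mathbf y_\sigma)$ and stop.

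**Step 2) Tuning Each Policy:** Otherwise, the true value of $\sigma$ may be far from $\mathbf y_\sigma$. We keep the target and repair the policy. Define the penalty
$$\Omega_s(x)=8\Delta\ell\;\mathrm{TV}\big(x,\sigma(\cdot|s)\big)+\eta\|x\|_2^2$$
on action distributions $x$. Find a saddle point $(\nu^*,\mathbf w)$ of
$$\max_\nu\ \min_{\|\mathbf w\|_1\le1}\ \mathbf w^\top\big(\langle\nu,\mathbf r\rangle-\mathbf L_{P_1}(\sigma)\big)-\sum_s\nu(s)\,\Omega_s\big(\pi_\nu(\cdot|s)\big),\tag{2}$$
where $\nu$ ranges over the occupancy polytope of $P_2$. The penalty is a continuous sum of perspectives of convex functions, so a saddle point exists. Then solve the regularized Bellman equation
$$W(s)=\max_x\Big\{\sum_ax_a\Big[\frac{\mathbf w^\top\mathbf r(s,a)}H+\gamma P_2W(s,a)\Big]-\frac{\Omega_s(x)}H\Big\}.\tag{3}$$
Let $\pi_\sigma(\cdot|s)$ be its unique maximizer. Output the pairs $(\pi_\sigma,\mathbf y_\sigma)$ for $\sigma\in\Sigma$.

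### C. Theoretical Performance of LATTE

The two theorems below are proved in the appendices.

**Theorem 2 (Upper Bounds).** *Let $\epsilon,\delta\in(0,1)$. Each statement holds with probability at least $1-\delta$.*

*(a) LATTE solves (E) using*
$$\tilde O\Big(\frac{SAH}{\epsilon^2}\min\{S,\ M+S\Delta^2\}\Big)$$
*samples. Moreover, its targets cover all of $\mathbf J(\Pi)$ to within $\epsilon$.*

*(b) Maximizing $\mathbf w^\top\mathbf J_{P_1}$ over $\Pi$ solves (L) using $\tilde O\big(SAH\epsilon^{-2}(M+S\kappa^2+S\epsilon)\big)$ samples.*

**Theorem 3 (Lower Bounds).** *Let $S\ge C$ and $M\ge2$, and fix any discount vector with $H\ge C\log S$.*

*(a) If $\epsilon\le c$, then $N_W,N_L\ge cSAH/\epsilon^2$.*

*(b) If $\epsilon\le c\kappa/\log S$, then $N_W,N_L\ge cS^2AH\kappa^2/(\epsilon^2\log S)$.*

*(c) If $M\ge3$ and $\epsilon\le c\kappa/(S\log S)$, then*
$$N_W\ge c\,\frac{S^2AH\min\{1,\Delta\}^2}{\epsilon^2\log S}.$$

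Part (a) is the classical rate [3], which we include for completeness.

**Corollary 4 (Minimax Rates).** *Fix $M\ge3$. For $S\ge C$, every discount vector with $H\ge C\log S$, and $\epsilon\le c/(S^2H)$,*
$$N_E,\,N_W=\tilde\Theta\Big(\frac{SAH}{\epsilon^2}\big(1+S\min\{1,\Delta\}^2\big)\Big),\qquad N_L=\tilde\Theta\Big(\frac{SAH}{\epsilon^2}\Big(1+\frac{S\Delta^2}{H^2}\Big)\Big).$$

*Proof.* The upper bounds follow from Theorem 2. For $N_W$, and hence $N_E$, use Theorem 3(a) if $S\Delta^2\le1$. Otherwise $\kappa>1/(H\sqrt S)$, so Theorem 3(c) applies. For $N_L$, use part (a) if $S\kappa^2\le1$ and part (b) otherwise. ∎

Three remarks help to interpret these results.

1. When $\Delta=1$ and $H\ge\sqrt S$, one WC problem costs $\tilde\Theta(S)$ times as much as all linear scalarizations together. When $\Delta=0$, the costs agree.
2. If $\kappa$ is bounded below by a constant, Theorem 3(b) gives the quadratic rate for two objectives and every $\epsilon\le c\kappa/\log S$. Some restriction on $\epsilon$ is necessary. The geometric time distributions for $\gamma_i$ and $\gamma$ are within total variation $\kappa$, so $\|\mathbf D\|_\infty\le\kappa$, and for $\epsilon\ge2\kappa$ the difference in discounting can be ignored.
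3. A generative model can simulate trajectories, so the lower bounds apply to actor-critic methods. They do not contradict the stationarity guarantees of [1], [2]. They give the cost of strengthening those guarantees to WC optimality or to task (E).

## V. Conclusion

We determined, up to logarithms, the sample complexity of front exploration under objective-specific discounting, for a fixed number $M\ge3$ of objectives, $H\gtrsim\log S$ and high accuracy. The cost moves from linear to quadratic in $S$ as the horizon spread grows from $S^{-1/2}$ to one step. The results are statistical: Step 1 of LATTE is an exhaustive search, and exact planning in this model is NP-hard. For small $\kappa$, the sharp rates for two objectives and for intermediate accuracies remain open.

## Appendix A: Proof of Theorem 2

Set
$$\iota=CM\log\frac{nMSAH}{\eta\delta},\qquad \zeta^2=\frac{4H}n\Big(S\log(n+1)+\log\frac{4SA}\delta\Big).$$

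**1) Closeness of Trajectory Laws:** Let $h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}\le h$ and $h^2\le\mathrm{KL}$. By the method of types, an empirical row $\hat p$ satisfies $\Pr(\mathrm{KL}(\hat p\|p)>x)\le(n+1)^Se^{-nx}$. Hence, with probability $1-\delta/2$, corresponding rows of any $Q,Q'\in\{P,P_1,P_2\}$ satisfy $h^2\le\zeta^2/H$.

The affinity $1-h^2/2$ of the two killed trajectory laws is then at least $\mathbb E(1-\zeta^2/(2H))^\tau\ge1-\zeta^2/2$. Thus
$$h(\mathbb P_Q^\pi,\mathbb P_{Q'}^\pi)\le\zeta\qquad\text{for all }\pi.\tag{4}$$
The same argument with $\gamma_i$ in place of $\gamma$ gives $\|\mathbf J_Q(\pi)-\mathbf J_{Q'}(\pi)\|_\infty\le\zeta$.

Taking $n=\tilde O(SH/\epsilon^2)$ makes $\zeta\le\eta$. This proves (a) when $\Delta>1$ or $M\ge S$, and (b) when $\kappa>1/2$.

From now on, $\kappa\le1/2$. Choose $n$ so that $H\iota/n\le\eta^2/100$ and, in addition,
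$$\Delta\zeta\le\eta\ \text{ for part (a)},\qquad \kappa\zeta\le\eta\ \text{ and }\ \zeta^2\le\eta\ \text{ for part (b)}.$$
These conditions can be met within the claimed budgets.

**2) Values as Sums of Nonnegative Gaps:** Call $V\in[-1,1]^S$ *good* for $P_j$ if, at every $(s,a)$ and for both $Q=P$ and $Q=P_j$,
$$|(P_j-P)V|\le\sqrt{\iota\,\mathrm{Var}_Q(V)/n}+\iota/n.\tag{5}$$
For a fixed $V$ and row, this fails with probability at most $Ce^{-c\iota}$, by Bernstein's inequality and its empirical form [19]. Moving $V$ by $1/n$ in sup norm changes the left side by at most $2/n$ and the standard deviation by at most $1/n$. After adjusting the constant in $\iota$, it therefore suffices to check (5) on a $1/n$-net.

**Lemma 5.** *Let $V$ be good for $P_j$. Let $\nu$ be an occupancy measure of $Q\in\{P,P_j\}$ from any initial distribution, and put $e=H\gamma\langle\nu,|(P_j-P)V|\rangle$. If $H\langle\nu,V(V-\gamma QV)\rangle\le3+2e$, then $e\le\eta$.*

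*Proof.* The flow equation gives $\gamma\langle\nu,Q(V^2)\rangle\le\langle\nu,V^2\rangle$. Hence
$$\gamma\langle\nu,\mathrm{Var}_Q(V)\rangle\le\langle\nu,V^2-(\gamma QV)^2\rangle\le2\langle\nu,V(V-\gamma QV)\rangle .$$
Put $x=H\iota/n\le\eta^2/100$. By (5) and Jensen's inequality,
$$e\le\sqrt{x(6+4e)}+x\le\sqrt{6x}+e/2+3x,$$
which implies $e\le\eta$. ∎

For $\|\mathbf w\|_1\le1$, let $V_{\mathbf w}$ be the optimal normalized value function for reward $\mathbf w^\top\mathbf r$, discount $\gamma$ and the true kernel. Define
$$g_{\mathbf w}(s,a)=V_{\mathbf w}(s)-\frac{\mathbf w^\top\mathbf r(s,a)}H-\gamma PV_{\mathbf w}(s,a)\in[0,2],\qquad Z_{\mathbf w}=\sum_{t\le\tau}g_{\mathbf w}(s_t,a_t).$$
Every state has an action of zero gap. The map $\mathbf w\mapsto V_{\mathbf w}$ is 1-Lipschitz from $\ell_1$ to $\ell_\infty$. By a union bound over a net, with probability $1-\delta/4$ every $V_{\mathbf w}$ is good for $P_1$ and $P_2$. We work on this event and on (4).

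**Lemma 6.** *For $Q\in\{P,P_1,P_2\}$, every $\|\mathbf w\|_1\le1$, every history-dependent $\psi$ and every initial distribution $\mu$,*
$$\big|\mathbf w^\top\mathbf L_Q(\psi)+\mathbb E_Q^\psi Z_{\mathbf w}-\langle\mu,V_{\mathbf w}\rangle\big|\le\eta .$$
*In particular, $\mathbb E_Q^\psi Z_{\mathbf w}\le3$.*

*Proof.* Let $V=V_{\mathbf w}$ and $\nu=\nu_Q^\psi$. We have
$$V-\gamma QV=\mathbf w^\top\mathbf r/H+g_{\mathbf w}-\gamma(Q-P)V,\qquad H\langle\nu,V-\gamma QV\rangle=\langle\mu,V\rangle .$$
Also $\mathbb E Z_{\mathbf w}=H\langle\nu,g_{\mathbf w}\rangle$. So the quantity in the lemma is at most the $e$ of Lemma 5, and $\mathbb EZ_{\mathbf w}\le2+e$. Since $g_{\mathbf w}\ge0$,
$$H\langle\nu,|V-\gamma QV|\rangle\le1+(2+e)+e .$$
Lemma 5 now applies. ∎

**3) Stability of the Attainable Set:** The next lemma is the main step. A value attained in one model is nearly attained in the other by a nearby stationary policy.

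**Lemma 7.** *For $Q,Q'\in\{P,P_1,P_2\}$ and $\sigma\in\Pi$, there is $\pi\in\Pi$ with*
$$\|\mathbf L_{Q'}(\pi)-\mathbf L_Q(\sigma)\|_\infty\le2\eta,\qquad \mathrm{dev}_{Q'}(\pi,\sigma)\le\eta+\ell\zeta .$$

*Proof.* Run $\sigma$ in $Q'$ and track the likelihood ratio
$$\Lambda_t=\prod_{k<t}\frac{Q(s_{k+1}|s_k,a_k)}{Q'(s_{k+1}|s_k,a_k)},\qquad\Lambda_0=1 .$$
Draw an independent uniform threshold in $(0,1)$, and let $T$ be the first time that $\Lambda_t$ falls below it. Consider the policies that follow $\sigma$ before $T$ and, from $T$ on, follow an independently drawn deterministic stationary policy. Their values $\mathbf L_{Q'}$ form a polytope $\mathcal C$.

Given $\mathbf w$, let $\psi$ be the policy of this kind that takes zero-gap actions from $T$ on. Because gaps are nonnegative,
$$\mathbb E_{Q'}^\psi Z_{\mathbf w}=\sum_t\gamma^t\,\mathbb E_{Q'}^\sigma\Big[\min_{k\le t}\Lambda_k\;g_{\mathbf w}(s_t,a_t)\Big]\le\sum_t\gamma^t\,\mathbb E_{Q'}^\sigma\big[\Lambda_t\,g_{\mathbf w}(s_t,a_t)\big]\le\mathbb E_Q^\sigma Z_{\mathbf w},$$
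where the two middle expectations are over unkilled trajectories. Lemma 6 gives $\mathbf w^\top(\mathbf L_Q(\sigma)-\mathbf L_{Q'}(\psi))\le2\eta$.

Such a $\psi$ exists for every $\|\mathbf w\|_1\le1$. By the minimax theorem, some point of $\mathcal C$ is within $2\eta$ of $\mathbf L_Q(\sigma)$. Let $\nu$ be the corresponding occupancy measure, and take $\pi=\pi_\nu$. The part of $\nu$ arising before $T$ has action distribution $\sigma$ at every state. Hence $\mathrm{dev}_{Q'}(\pi,\sigma)\le\Pr(T\le\tau)$.

Let $E_x$ be the event that the killed trajectory has a prefix of positive $Q'$-probability with $\Lambda\le1-x$. Summing over the shortest such prefixes gives $\mathbb P_Q^\sigma(E_x)\le(1-x)\mathbb P_{Q'}^\sigma(E_x)$. By (4), $\mathbb P_{Q'}^\sigma(E_x)\le\zeta/x$. Therefore
$$\Pr(T\le\tau)=\int_0^1\mathbb P_{Q'}^\sigma(E_x)\,dx\le\eta+\ell\zeta .\qquad∎$$

**4) Generalization of the Tuned Policies:**

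**Lemma 8.** *Let $\Delta\le1$. With probability $1-\delta/4$, every $\sigma\in\Sigma$ satisfies $\|\mathbf L_P(\pi_\sigma)-\mathbf L_{P_2}(\pi_\sigma)\|_\infty\le\eta$.*

*Proof.* Condition on $P_1$, and fix $\sigma$, an objective $i$ and a row $(s,a)$. For any $\|\mathbf w\|_1\le1$, replace the single number $P_2W(s,a)$ in (3) by a parameter $u$ with $|u|\le2+8\ell$. Call the resulting policy $\pi_{\mathbf w,u}$. In the equation that evaluates this policy for $r^i$ at discount $\gamma$ in $P_2$, replace $P_2V(s,a)$ by a parameter $v\in[0,1]$. Call the normalized solution $V_{\mathbf w,u,v}\in[0,1]^S$.

This family is independent of the samples in row $(s,a)$ of $P_2$. Both equations are $\gamma$-contractions, and the maximand in (3) is $(2\eta/H)$-strongly concave. Thus $W$ is $O(H)$-Lipschitz in the parameters, the policy is $O(AH^2/\eta)$-Lipschitz in $\ell_1$ at each state, and $V_{\mathbf w,u,v}$ is $O(AH^3/\eta)$-Lipschitz. There are $M+2$ parameters. A union bound over a net, and over $\sigma$, $i$ and $(s,a)$, shows that each family satisfies (5) at its own row.

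Let $V$ be the actual normalized value function of $\pi_\sigma$ for $r^i$, $\gamma$ and $P_2$. The solution of (3) has $\|W\|_\infty\le2+8\ell$. By uniqueness of fixed points, $V$ belongs to the family of every row: take $u=P_2W(s,a)$ and $v=P_2V(s,a)$. So $V$ is good for $P_2$.

After averaging over $a\sim\pi_\sigma(\cdot|s)$,
$$V-\gamma PV=r^i/H+\gamma(P_2-P)V .$$
For $\nu=\nu_P^{\pi_\sigma}$, this gives $|L_P^i(\pi_\sigma)-L_{P_2}^i(\pi_\sigma)|\le e$ and $H\langle\nu,V(V-\gamma PV)\rangle\le1+e$. Apply Lemma 5. ∎

**5) Proof of Theorem 2(a):** Here $\Delta\le1$. By Lemma 1, (1) and (4),
$$\|\mathbf J_{Q'}(\pi)-\mathbf J_Q(\sigma)\|_\infty\le\Big[\|\mathbf L_{Q'}(\pi)-\mathbf L_Q(\sigma)\|_\infty+8\Delta\ell\,\mathrm{dev}_{Q'}(\pi,\sigma)\Big]+O(\ell\eta).\tag{6}$$
Since $\Delta\zeta\le\eta$, the policy of Lemma 7 makes the bracket $O(\ell^2\eta)$.

Take $(Q,Q')=(P,P_1)$. Every point of $\mathbf J(\Pi)$ is then within $O(\ell^2\eta)$ of $\mathbf J_{P_1}(\Pi)$, and hence of some target $\mathbf y_\sigma$.

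Now take $(Q,Q')=(P_1,P_2)$. For the saddle-point weight $\mathbf w$, the objective in (2) equals a constant minus $H\sum_s\nu(s)d_s$. Here $d_s\ge0$ is the amount by which $\pi_\nu(\cdot|s)$ falls short of the maximum in (3). Thus $\pi_{\nu^*}=\pi_\sigma$ wherever $\nu^*(s)>0$, so $\pi_\sigma$ has occupancy measure $\nu^*$ in $P_2$.

The quadratic penalty contributes at most $\eta$ to (2). Consequently $\pi_\sigma$ minimizes the bracket in (6) to within $\eta$, and $\|\mathbf J_{P_2}(\pi_\sigma)-\mathbf y_\sigma\|_\infty=O(\ell^2\eta)$. Finally, Lemma 8, Lemma 1 and (4) give $\|\mathbf J_P(\pi_\sigma)-\mathbf J_{P_2}(\pi_\sigma)\|_\infty=O(\ell\eta)$. The total errors are at most $\epsilon$ by the choice of $\eta$. ∎

**6) Proof of Theorem 2(b):** Fix $\mathbf w$ and drop it from the notation. Let $\{Q,Q'\}=\{P,P_1\}$, and let $\pi$ maximize $\mathbf w^\top\mathbf J_Q$ over $\Pi$. We claim that
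$$\mathbb E_{Q'}^\pi Z\le\mathbb E_Q^\pi Z+O(\ell^3\eta).\tag{7}$$
With Lemmas 1 and 6, this gives $\mathbf w^\top\mathbf J_{Q'}(\pi)\ge\mathbf w^\top\mathbf J_Q(\pi)-\epsilon/2$. Applying this bound to the empirical maximizer $\hat\pi$ and then to the true maximizer $\pi^*$ proves the theorem:
$$\mathbf w^\top\mathbf J_P(\hat\pi)\ge\mathbf w^\top\mathbf J_{P_1}(\hat\pi)-\tfrac\epsilon2\ge\mathbf w^\top\mathbf J_{P_1}(\pi^*)-\tfrac\epsilon2\ge\mathbf w^\top\mathbf J_P(\pi^*)-\epsilon .$$

To prove (7), we show that $Z$ is rarely much larger than $\kappa$. Put $\lambda=8\kappa\ell+\eta$ and
$$U(s,a)=\mathbb E_Q^\pi[Z\mid s_0=s,a_0=a],\qquad F(u)=\mathbb P_Q^\pi\Big(\max_{t\le\tau}U(s_t,a_t)>u\Big).$$
For $u\ge0$, consider the following control problem in $Q$ with cost $g$. The policy $\pi$ proposes an action $a$, which may be replaced by any action if $U(s,a)>u$. This is a finite discounted decision process on pairs $(s,a)$. An optimal stationary rule induces a policy $\pi_u\in\Pi$, and its cost-to-go is denoted by $U_u$.

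The trajectory laws of $\pi_u$ and $\pi$ are within total variation $F(u)$. The optimality of $\pi$ and Lemmas 1 and 6 therefore give
$$G(u):=\mathbb E_Q^\pi Z-\mathbb E_Q^{\pi_u}Z\le\lambda F(u)+6\eta .$$

The Bellman operator of the control problem does not increase $\min\{U,u\}$: keep the proposal where $U\le u$, and take a zero-gap action elsewhere. Hence $U_u\le\min\{U,u\}$. Keeping the proposal is always allowed, so $(U-U_u)(s_t,a_t)\mathbf 1\{t\le\tau\}$ is a nonnegative supermartingale under $\mathbb P_Q^\pi$, with initial mean $G(u)$. For every stopping time $T$, it follows that
$$\mathbb E_Q^\pi\big[(U(s_T,a_T)-u)_+;\ T\le\tau\big]\le G(u).\tag{8}$$
In particular, $2\lambda F(u+2\lambda)\le\lambda F(u)+6\eta$. Iterating $\ell$ times from $u=0$ yields $G(u_0)=O(\ell\eta)$ for $u_0=2\lambda\ell$.

We use one elementary fact. Suppose $X$ is a sum of nonnegative adapted terms whose conditional expected remainder, including the current term, never exceeds $b$. Markov's inequality at successive crossing times gives $\Pr(X>2bk)\le2^{-k}$ for integers $k\ge0$. Hence $\mathbb E(X-2b\ell)_+\le4b\eta$.

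Split $Z$ at the first time $T$ with $U(s_T,a_T)>2u_0$. Under $Q$, the fact applies to the part before $T$ with $b=2u_0$. By (8), the remaining part has mean at most $2G(u_0)$. Thus, for $u_1=4u_0\ell$,
$$\mathbb E_Q^\pi(Z-u_1)_+=O(\ell^2\eta).$$
Under $Q'$, Lemma 6 and $g\le2$ allow $b=5$, so $\mathbb E_{Q'}^\pi(Z-10\ell)_+\le20\eta$.

Let $f=\min\{(Z-u_1)_+,10\ell\}$, so that $Z\le\min\{Z,u_1\}+f+(Z-10\ell)_+$. Apply (4) to the first term. Apply (4) and the inequality $q'\le2q+2(\sqrt q-\sqrt{q'})^2$ to the second. We obtain
$$\mathbb E_{Q'}^\pi Z\le\mathbb E_Q^\pi Z+u_1\zeta+2\,\mathbb E_Q^\pi f+20\ell\zeta^2+20\eta .$$
Since $\kappa\zeta\le\eta$ and $\zeta^2\le\eta$, this proves (7). ∎

## Appendix B: Proof of Theorem 3

Suppose a known vector $\mathbf y\ge\mathbf 0$ satisfies $\mathbf J(\pi)\ge\mathbf y$ for some $\pi\in\Pi$. Any solution of (W) with $\mathbf p=\mathbf 1$ and $\mathbf J_{\rm ub}=\mathbf y+\mathbf 1$ then satisfies $\mathbf J\ge\mathbf y-\epsilon\mathbf 1$. We prove that meeting such a target is hard. Label the objectives so that $H_1=H$ and $H_2=H-\Delta$, and put $\rho_i=1/(H_i-1)$. Then
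$$1-\rho_1/\rho_2=\Delta/(H-1)\ge\kappa.\tag{9}$$

**1) The Selector:** Let $m$ be the largest power of two with $4m\le S$. A deterministic binary tree, navigated by the actions, has $m$ leaves. Each of the $K=mA$ leaf-action pairs is called an *arm*. Arm $k$ stays at its leaf with probability $1-1/H$. Otherwise it enters one of $m$ *cells*, drawn from an unknown distribution $q_k$. The cells use at most $2m$ states in total and are specified below.

Only the $q_k$ are unknown. Unspecified rewards are zero, surplus actions are duplicates, and surplus states are unreachable.

Start a stationary policy at the root, and let $\alpha_k$ be the probability that it exits through arm $k$. The vector $\alpha$ depends only on the policy. The exit time is independent of the arm and of the cell, and the cell has law $q=\sum_k\alpha_kq_k$. The expected discount accumulated by objective $i$ on arrival is
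$$\beta_i=\frac{\gamma_i^{\log_2m}}{1+H\rho_i}.$$
Since $H\ge C\log S$, we have $\beta_i\ge1/4$ whenever $H_i\ge H/2$.

**Lemma 9.** *Take two priors on $q_k$ under which the laws of $n_0$ samples from the arm are within total variation $1/4$. Draw a uniformly chosen arm $k^*$ from prior 1, and all others independently from prior 0. With at most $Kn_0/8$ queries, any algorithm has $\Pr(\alpha_{k^*}\ge2/5)\le1/2$.*

*Proof.* Let $E_k$ be the event that arm $k$ is queried more than $n_0$ times or that $\alpha_k\ge2/5$. At most $K/8+2\le K/4$ of these events occur. So when all arms come from prior 0, their average probability is at most $1/4$.

The event $E_k$ is determined by the first $n_0$ samples of arm $k$, the samples of the other arms and the algorithm's coins. Drawing arm $k$ from prior 1 therefore raises its probability by at most $1/4$. ∎

**2) Finding an Arm Far from Uniform:** Let $u$ be uniform on the cells, and put $f(q)=\mathrm{TV}(q,u)$. Call $q$ *$\xi$-paired* if, for $j\le m/2$,
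$$q(2j-1)=\frac{1+\xi t_j}m,\qquad q(2j)=\frac{1-\xi t_j}m,\qquad t_j\in[-1,1].$$
In this case $f(q)=\frac\xi m\sum_j|t_j|$. Choosing a heavier cell from each pair gives total mass $1/2+f(q)$.

**Lemma 10.** *For $0<\epsilon_0\le c/\log m$, there are $f_1>0$ and $\xi\le\min\{1,C\epsilon_0\log m\}$ with the following property. Suppose an algorithm achieves $f(q)\ge f_1-\epsilon_0$ with probability $3/4$ whenever all arms are $\xi$-paired and some arm has $f(q_k)\ge f_1$. Then it uses at least $cS^2AH/(\epsilon_0^2\log S)$ queries.*

*Proof.* We use the following result, which is [15, Lemma 1] combined with Bernstein's theorem on polynomial approximation of $|t|$. For every even $d\ge2$, there are two probability measures on $[-1,1]$ with equal moments up to order $d$ and with $\mathbb E_1|t|-\mathbb E_0|t|\ge c_0/d$, where $c_0>0$ is universal.

Let $d$ be the least even integer with $2^d\ge8m$, and set $\xi=10\epsilon_0d/c_0$. Define priors 0 and 1 by drawing the $t_j$ independently from the respective measures.

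*Indistinguishability.* Take $n_0=\lfloor mHd/(8\mathrm e\,\xi^2)\rfloor$ samples from an arm. Which samples exit, and to which pair, does not depend on the $t_j$. Condition on this information, after which the pairs are independent.

A pair that receives $N$ samples yields signs $z_1,\dots,z_N$, whose density with respect to uniform signs is
$$\mathbb E\prod_l(1+\xi tz_l)=\sum_{I\subseteq[N]}\xi^{|I|}\,\mathbb E[t^{|I|}]\prod_{l\in I}z_l .$$
By Parseval's identity, the two laws are within total variation $\big(\sum_{r>d}\binom Nr\xi^{2r}\big)^{1/2}$. The count $N$ is binomial with mean $2n_0/(mH)$. Hence, for $r>d$,
$$\mathbb E\binom Nr\xi^{2r}\le\frac{(d/(4\mathrm e))^r}{r!}\le4^{-r}.$$
By Jensen's inequality and summation over the pairs, the total variation distance is at most $(m/2)2^{-d}\le1/16$.

*Separation.* The means of $f$ under the two priors differ by at least $5\epsilon_0$, and its variance is at most $\xi^2/(2m)$. Condition each prior on $f$ being within $\epsilon_0$ of its mean. By Chebyshev's inequality, this removes mass $O(d^2/m)\le1/16$ from each. So Lemma 9 applies to the conditioned priors.

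Let $f_1$ be the original mean under prior 1, minus $\epsilon_0$. The planted arm has $f\in[f_1,f_1+2\epsilon_0]$, and every other arm has $f\le f_1-3\epsilon_0$. By convexity of $f$, the inequality $f(q)\ge f_1-\epsilon_0$ forces $\alpha_{k^*}\ge2/5$. The algorithm therefore needs more than $Kn_0/8\ge cS^2AH/(\epsilon_0^2\log S)$ queries. ∎

**3) Proof of Theorem 3(a):** Start at the root. Let each cell be absorbing, with $r^1=1$ in odd cells. Prior 0 is the point mass at $u$. Prior 1 is the point mass at the paired distribution with all $t_j=1$ and $\xi=16\epsilon$. One sample has KL divergence at most $\xi^2/H$, so Pinsker's inequality allows $n_0=\lfloor H/(8\xi^2)\rfloor$ in Lemma 9.

Here $J^1=\beta_1(1+\xi\alpha_{k^*})/2$. Coming within $\epsilon$ of its known maximum forces $\alpha_{k^*}\ge1/2$. This proves the bound for both tasks. ∎

**4) Proof of Theorem 3(b):** Cell $j$ is one decision state. One action earns $(r^1,r^2)=(1,0)$ and the other earns $(0,1)$. Each leads to an absorbing state, shared among the cells, that repeats this reward forever. Let $x_j$ be the probability of the first action.

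Start at the root with probability $1/2$, and in a uniformly random cell otherwise. Then
$$J^1=\tfrac12\langle u+\beta_1q,\,x\rangle,\qquad J^2=\tfrac12\langle u+\beta_2q,\,\mathbf 1-x\rangle .$$
For $\mathbf w=(1+\beta_2,\,1+\beta_1,\,0,\dots,0)/(2+\beta_1+\beta_2)$,
$$\mathbf w^\top\mathbf J=\text{const}+\frac{\beta_1-\beta_2}{2(2+\beta_1+\beta_2)}\,\langle q-u,\,x\rangle .$$
By (9) and $H\rho_2\ge1$,
$$1-\frac{\beta_2}{\beta_1}\ge\frac{H(\rho_2-\rho_1)}{1+H\rho_2}\ge\frac\kappa2 .$$
So the coefficient of $\langle q-u,x\rangle$ is at least $\kappa/64$.

Use the instances of Lemma 10 with $\epsilon_0=64\epsilon/\kappa$. Select an arm with $f(q)\ge f_1$. In each pair, set $x_j=(1\pm f_1/f(q))/2$, with the plus sign on the heavier cell. Then $\langle u,x\rangle=1/2$ and $\langle q,x\rangle=1/2+f_1$. The resulting value $\mathbf y$ is the same on all instances, so it is a known attainable target.

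A solution of either task has $\mathbf w^\top\mathbf J\ge\mathbf w^\top\mathbf y-\epsilon$. It therefore satisfies $f(q)\ge\langle q-u,x\rangle\ge f_1-\epsilon_0$, and Lemma 10 gives the bound. ∎

**5) Proof of Theorem 3(c):** If $\kappa>1/2$, part (b) suffices. Assume $0<\kappa\le1/2$. Then all $\beta_i\ge1/4$ and $\rho_2\le4/H$.

*The cell.* Start at the root. Each cell has a left and a right state, and is entered at one of them by a fair coin. This coin carries no information about the arms. In both states, the actions are to stay or to cross to the other state. Objective 1 earns one in the right state, objective 2 earns one in the left state, and objective 3 earns one for crossing from right to left.

Let $x$ and $z$ be the crossing probabilities in the left and right states, and put $v=x+z$. By the flow equation, the normalized $\gamma_i$-occupancy of the right state is
$$\frac{\rho_i/2+x}{\rho_i+v}=\frac12+\frac{x-z}{2(\rho_i+v)} .$$
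Writing $\mathbb E_q$ for the average over cells, we get
$$\frac{J^1}{\beta_1}=\frac12+\frac12\,\mathbb E_q\frac{x-z}{\rho_1+v},\qquad \frac{J^2}{\beta_2}=\frac12-\frac12\,\mathbb E_q\frac{x-z}{\rho_2+v},\qquad \frac{J^3}{\beta_3}=\frac12\,\mathbb E_qY,$$
where $Y=z(\rho_3+2x)/(\rho_3+v)\in[0,1]$. Define
$$R=(\sqrt{\rho_1}+\sqrt{\rho_2})^2\le\frac{16}H\le\frac12,\qquad X=\frac{R\,(x-z)}{(\rho_1+v)(\rho_2+v)} .$$
By (9) and $R\le4\rho_2$,
$$\frac{J^1}{\beta_1}+\frac{J^2}{\beta_2}=1+\Gamma\,\mathbb E_qX,\qquad \Gamma=\frac{\rho_2-\rho_1}{2R}\ge\frac\kappa8.\tag{10}$$

*A cell cannot make both $X$ and $Y$ large.* We claim that $X\le1$ and
$$Y\le\phi(X_+),\qquad \phi(t)=\max\{1-2t,\ 2R(1-t)\}.\tag{11}$$
If $x\le z$, then $X\le0$ and $Y\le1=\phi(0)$. Suppose $x>z$. Since $(\rho_1+v)(\rho_2+v)\ge\max\{Rv,v^2\}$,
$$X\le\frac{x-z}v\,\min\{1,R/v\}.$$
If $v\le2R$, then $Y\le2z=v\big(1-\frac{x-z}v\big)\le2R(1-X)$. If $v>2R$, then $Y\le2xz/v\le1-\frac{x-z}v\le1-2X$. This proves the claim. The function $\phi$ is convex and decreasing on $[0,1]$, with $\phi(1)=0$.

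*The target.* Use the instances of Lemma 10 with $\epsilon_0=10^4\epsilon/\min\{1,\Delta\}$, and put $b=2\xi+64\epsilon/\kappa$. Since $\kappa\le\min\{1,\Delta\}$, the hypothesis on $\epsilon$ ensures that Lemma 10 applies and that $mb\le1/2$. With $x^*=\sqrt{\rho_1\rho_2}$ and $\omega_0=1/2-\xi$, set
$$y_1=\frac{\beta_1}2\Big(1+\frac{\omega_0x^*}{\rho_1+x^*}\Big),\qquad y_2=\frac{\beta_2}2\Big(1-\frac{\omega_0x^*}{\rho_2+x^*}\Big),\qquad y_3=\frac{\beta_3}2\Big(\frac12+f_1\Big),$$
and $y_i=0$ for $i>3$. Since $X=1$ at $(x,z)=(x^*,0)$, we have $y_1/\beta_1+y_2/\beta_2=1+\Gamma\omega_0$.

*The target is attainable.* Select an arm with $f(q)\ge f_1$. In the heavier cell of each pair, take $x=z=1$. These cells have $Y=1$, so $J^3\ge y_3$.

The lighter cells have total mass $\omega=1/2-f(q)\ge\omega_0$. In them, take $z=0$ and choose $x\le x^*$ with
$$\frac{\omega x}{\rho_1+x}=\frac{\omega_0x^*}{\rho_1+x^*}.$$
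Then $J^1=y_1$. Because $(\rho_1+x)/(\rho_2+x)$ increases with $x$, we also have $J^2\ge y_2$.

*Meeting the target forces $f(q)$ to be large.* Let a stationary policy satisfy $\mathbf J\ge\mathbf y-\epsilon\mathbf 1$. By (10), $\mathbb E_qX\ge\omega_0-64\epsilon/\kappa$. Every cell has mass at most $(1+\xi)/m$, so
$$\sum_j(X_j)_+\ge m/2-mb .$$
Decrease the numbers $(X_j)_+$ within $[0,1]$ until equality holds. This can only increase $\sum_jq(j)\phi((X_j)_+)$.

This sum is convex, so its maximum over $\{t\in[0,1]^m:\sum_jt_j=m/2-mb\}$ is attained at a vertex. A vertex has $m/2$ zeros, $m/2-1$ ones, and one coordinate equal to $1-mb\ge1/2$. Any $m/2$ cells have mass at most $1/2+f(q)$. Thus (11) gives
$$\mathbb E_qY\le\frac12+f(q)+\frac2m\cdot2Rmb\le\frac12+f(q)+\frac{64b}H .$$
On the other hand, $J^3\ge y_3-\epsilon$ gives $\mathbb E_qY\ge1/2+f_1-8\epsilon$. Using $\kappa H=\Delta$, we conclude that
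$$f(q)\ge f_1-8\epsilon-\frac{4096\,\epsilon}\Delta-\frac{128\,\xi}H\ge f_1-\epsilon_0 .$$
In the last step, the first two error terms sum to at most $\epsilon_0/2$. The third is at most $\epsilon_0/2$ because $\xi=O(\epsilon_0\log m)$ and $H\ge C\log S$. Lemma 10 now gives the stated bound. ∎

## References

[1] T. Zhou, F. Hairi, H. Yang, J. Liu, T. Tong, F. Yang, M. Momma, and Y. Gao, "Finite-time convergence and sample complexity of actor-critic multi-objective reinforcement learning," *ICML*, 2024.

[2] F. Hairi, J. Yang, T. Zhou, H. Yang, C. Dong, F. Yang, M. Momma, Y. Gao, and J. Liu, "Enabling Pareto-stationarity exploration in multi-objective reinforcement learning: A multi-objective weighted-Chebyshev actor-critic approach," arXiv:2507.21397, 2025.

[3] M. G. Azar, R. Munos, and H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Machine Learning*, 2013.

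[4] A. Agarwal, S. Kakade, and L. F. Yang, "Model-based reinforcement learning with a generative model is minimax optimal," *COLT*, 2020.

[5] S. Vaswani, L. F. Yang, and C. Szepesvári, "Near-optimal sample complexity bounds for constrained MDPs," *NeurIPS*, 2022.

[6] Y. Wang, "Near-minimax sample complexity for multi-objective reinforcement learning under generative models," arXiv:2611.05562, 2026.

[7] J. Wu, V. Braverman, and L. F. Yang, "Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning," *NeurIPS*, 2021.

[8] S. Qiu, D. Zhang, R. Yang, B. Lyu, and T. Zhang, "Traversing Pareto optimal policies: Provably efficient multi-objective reinforcement learning," arXiv:2407.17466, 2024.

[9] C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu, "Reward-free exploration for reinforcement learning," *ICML*, 2020.

[10] M. Yin and Y.-X. Wang, "Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings," *NeurIPS*, 2021.

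[11] E. A. Feinberg and A. Shwartz, "Markov decision models with weighted discounted criteria," *Mathematics of Operations Research*, 1994.

[12] E. A. Feinberg, "Constrained discounted Markov decision processes and Hamiltonian cycles," *Mathematics of Operations Research*, 2000.

[13] S. Bahmani, S. Paul, S. Schewe, S. Tasdighi Kalat, and A. Trivedi, "Social welfare under heterogeneous time preferences," arXiv:2605.12251, 2026.

[14] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, 1999.

[15] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, 2011.

[16] G. Valiant and P. Valiant, "The power of linear estimators," *FOCS*, 2011.

[17] J. Jiao, Y. Han, and T. Weissman, "Minimax estimation of the $L_1$ distance," *IEEE Transactions on Information Theory*, 2018.

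[18] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[19] A. Maurer and M. Pontil, "Empirical Bernstein bounds and sample variance penalization," *COLT*, 2009.
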